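# An Elementary Proof of Rich's Theorem on Approximation and Optimization

Claude

*Autonomous unpublished manuscript*

**1. Summary.** Consider a random continuous function $x$ on a compact metric space $T$, observed without error along a dense sequence $t_1,t_2,\dots$. Write $x_n$ for its conditional mean given the first $n$ observations, and $\|\cdot\|$ for the supremum norm. The main theorem of Rich [6] states that $E\|x_n-x\|^p\to0$ whenever $1\le p<\infty$ and $E\|x\|^p<\infty$. We prove it by subtracting from $x(t)$ the value at the nearest observed point. This gives at once
$$E\|x_n-x\|^p\le 2^p\,EW_n^p,$$
where $W_n$ is the modulus of continuity of $x$ at the covering radius of $t_1,\dots,t_n$. The whole proof, including the construction of $x_n$, consists of Lemma 2.1 and Theorem 3.1. It uses real conditional expectations and dominated convergence. It needs no martingale convergence theorem, density theorem in $L_p$, vector valued integral or regular conditional probability.

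We also recover the companion results of [6] under their original hypotheses. If $E\|x\|^2<\infty$, the conditional mean is the least squares prediction. If $E\|x\|<\infty$, it reproduces the observations, and maximizing it is an optimal policy for making $x(t)$ large. The payoff of this policy falls short of $\max x$ by at most $EW_n$ on the average.

**2. Conditional means.** Write $d$ for the metric of $T$, and put $D=\{t_1,t_2,\dots\}$. Let $X=C(T)$ be the separable Banach space of real continuous functions on $T$, with Borel $\sigma$-algebra $\Sigma$. Expectations refer to a probability on $(X,\Sigma)$, and we assume throughout that $E\|x\|<\infty$. For a $\sigma$-algebra $\Sigma'\subset\Sigma$, the symbol $E'$ denotes conditional expectation of real random variables given $\Sigma'$.

A random element $z$ of $X$ is $\Sigma'$-measurable as soon as each $z(t)$, $t\in D$, is. Indeed, $\|z-f\|=\sup_{t\in D}|z(t)-f(t)|$ is then $\Sigma'$-measurable for each $f\in X$, and open sets in $X$ are countable unions of balls.

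**Definition.** For $\delta\ge0$ put
$$w_\delta(x)=\sup\{|x(s)-x(t)|:d(s,t)\le\delta\}.$$
Let $r_nt$ be the point nearest to $t$ among $t_1,\dots,t_n$, with ties going to the least index. Put $h_n=\sup_t d(t,r_nt)$ and $W_n=w_{h_n}$.

Each $w_\delta$ is a seminorm bounded by $2\|x\|$, and hence is continuous on $X$. By uniform continuity, $w_\delta(x)\to0$ as $\delta\to0$. Also $h_n\to0$, because for each $\varepsilon>0$ finitely many $\varepsilon$-balls centered in $D$ cover $T$. Dominated convergence therefore gives
$$EW_n^p\to0\qquad\text{if }E\|x\|^p<\infty. \tag{1}$$

**Lemma 2.1.** *There is a $\Sigma'$-measurable map $x\mapsto\bar x$ of $X$ into $X$ such that $\bar x(t)=E'x(t)$ a.s. for each $t\in T$. It is unique up to a null set, and $\|\bar x\|\le E'\|x\|$ a.s.*

**Proof.** Choose a version $a(t)$ of $E'x(t)$ for each $t\in D$. Outside a single null set in $\Sigma'$, the countably many inequalities
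$$|a(s)-a(t)|\le E'w_{1/k}\qquad(k\ge1;\ s,t\in D;\ d(s,t)\le1/k)$$
all hold, and $E'w_{1/k}\to0$ by conditional dominated convergence. There $a$ is uniformly continuous on $D$, and we let $\bar x$ be its continuous extension to $T$. On the null set put $\bar x=0$. Measurability follows from the observation above.

For any $t\in T$, conditional dominated convergence gives $E'x(t)=\lim_n\bar x(r_nt)=\bar x(t)$ a.s. Uniqueness and the norm bound hold on the countable set $D$, and so on $T$ by continuity. ∎

By uniqueness, $\bar x$ agrees a.s. with the conditional mean constructed in [6]. Conditional expectations depending on a parameter, including the substitution rule of Lemma 4.2 below, are treated much more generally by Dynkin and Evstigneev [2]. We prove these known facts directly, in the case we need.

**3. Approximation.** Let $\Sigma_n$ be generated by $x(t_1),\dots,x(t_n)$. When $\Sigma'=\Sigma_n$ we write $E_n$ for $E'$ and $x_n$ for $\bar x$. The following is Theorem 4.1 of [6], with an error bound added.

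**Theorem 3.1.** *If $1\le p<\infty$ and $E\|x\|^p<\infty$, then*
$$E\|x_n-x\|^p\le2^p\,EW_n^p\to0.$$

**Proof.** Fix $t\in D$ and put $U=x(t)-x(r_nt)$, so that $|U|\le W_n$. Since $x(r_nt)$ is one of the observations, $E_n$ leaves it unchanged. Hence
$$|x(t)-x_n(t)|=|U-E_nU|\le W_n+E_nW_n\quad\text{a.s.}$$
The right side does not depend on $t$, and $D$ is countable and dense. Thus $\|x-x_n\|\le W_n+E_nW_n$ a.s. Since $E_n$ is a contraction of real $L_p$, the stated inequality follows, and (1) gives the convergence. ∎

We pause to compare this with earlier arguments. Rich obtains the theorem from the mean convergence of Banach space valued conditional expectations, which he attributes to Scalora [7]. The usual short proof along these lines (see [5], Chapter 1) first constructs the vector valued conditional expectation as a contraction. It then shows that $\bigcup_nL_p(\Sigma_n;X)$ is dense in the $L_p$ space of the limiting $\sigma$-algebra, by approximating functions by simple functions and sets by members of a generating algebra. Vector valued martingales are also the tool in the modern Gaussian treatments [1] and [8].

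The closest scalar argument known to us is that of Ozaki, Kaizu and Takahashi ([4], Appendix B), in a problem with noisy observations. They apply Lévy's upward theorem on a countable dense set, and pass to uniform convergence through finite nets and moduli of continuity common to the conditional means.

Those methods apply to general increasing $\sigma$-algebras, whereas ours depends on the observations being exact values of $x$. The device of subtracting something which the projection fixes goes back to Lebesgue, and Rich uses it too ([6], Theorem 2.4). The saving here comes from subtracting the explicit step function $t\mapsto x(r_nt)$. This function need not belong to $X$, which is harmless because we condition at one $t$ at a time. Its error is known in advance, so both the density argument and Lévy's theorem drop out.

The remaining properties of $\bar x$ as a prediction rest on one identity.

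**Lemma 3.1.** *For a finite signed Borel measure $\nu$ on $T$, we have $\int\bar x\,d\nu=E'\int x\,d\nu$ a.s.*

**Proof.** The left side is $\Sigma'$-measurable. Evaluation $(x,t)\mapsto x(t)$ is continuous on a product of separable metric spaces, so $x(t)$ and $\bar x(t)$ are jointly measurable in $(x,t)$. They are bounded by the integrable variables $\|x\|$ and $\|\bar x\|$. For $A\in\Sigma'$, integrate the equality $E(1_A\bar x(t))=E(1_Ax(t))$ against $\nu$ and apply Fubini's theorem. ∎

**Theorem 3.2** ([6], Theorem 4.2). *Suppose $E\|x\|^2<\infty$. Let $\mu$ be a finite Borel measure on $T$, and put $H=L_2(\mu)$. Every $\Sigma'$-measurable $K:X\to H$ satisfies*
$$E\|x-\bar x\|_H^2\le E\|x-Kx\|_H^2.$$

**Proof.** Take an orthonormal basis $(e_j)$ of the separable space $H$. By Lemma 3.1, $(\bar x,e_j)=E'(x,e_j)$ a.s. The least squares property of real conditional expectation gives $E(x-\bar x,e_j)^2\le E(x-Kx,e_j)^2$. Sum over $j$. ∎

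**Theorem 3.3** (containing [6], Theorem 4.3). *If $\Sigma'$ is generated by a bounded linear operator $O$ from $X$ to a separable Banach space $Y$, then $O\bar x=Ox$ a.s. In particular, $x_n(t_i)=x(t_i)$ a.s. for $i\le n$.*

**Proof.** Choose countably many $\xi_j\in Y^*$ separating the points of $Y$, for instance norming functionals for a dense sequence. Each $\xi_jO$ is $\Sigma'$-measurable and, by the Riesz representation theorem, is integration against a finite signed measure. Lemma 3.1 shows that, almost surely, $\xi_jO\bar x=\xi_jOx$ for all $j$. For the last assertion take $Ox=(x(t_1),\dots,x(t_n))$. ∎

**4. Optimization.** Let $O$ and $\Sigma'$ be as in Theorem 3.3, and put $S(x)=\max_Tx$. After seeing $Ox$ we select a point $t$ and earn $x(t)$. We allow the same policies as Rich.

**Definition.** A map $\varphi:X\to T$ is *admissible* if $\varphi x$ depends only on $Ox$ and the payoff $x\mapsto x(\varphi x)$ is a Borel function.

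Payoffs are bounded in absolute value by $\|x\|$, and so are integrable. Every $\Sigma'$-measurable map into $T$ is admissible, since sets in $\Sigma'$ are unions of fibers of $O$ and evaluation is continuous. The definition does not, however, require $\varphi$ itself to be measurable.

We first select a maximum point, by the successive refinement method of Kuratowski and Ryll-Nardzewski [3].

**Lemma 4.1.** *Some Borel map $\theta:X\to T$ satisfies $x(\theta x)=S(x)$ for every $x$.*

**Proof.** Put $C_0(x)=T$. Obtain $C_k(x)$ by intersecting $C_{k-1}(x)$ with the closed ball of radius $1/k$ about $t_i$, where $i$ is the least index for which the intersection contains a maximum point of $x$. Such an index exists because $D$ is dense.

A fixed nonempty closed set $C$ contains a maximum point of $x$ exactly when $\max_Cx=S(x)$, and this is a closed condition on $x$. By induction, each finite sequence of indices is therefore chosen on a Borel set. The nested compact sets $C_k(x)$ shrink to a single point $\theta x$, which is a maximum point by continuity. The chosen centers converge to $\theta x$, so $\theta$ is Borel. ∎

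From now on $\theta$ is any map with the properties in Lemma 4.1.

**Lemma 4.2.** *If $\tau:X\to T$ is $\Sigma'$-measurable, then $Ex(\tau x)=E\bar x(\tau x)$. Consequently*
$$Ex(\tau x)\le ES(\bar x)=Ex(\theta\bar x). \tag{2}$$

**Proof.** The map $r_n\tau$ takes finitely many values, each on a set in $\Sigma'$. Thus $Ex(r_n\tau x)=E\bar x(r_n\tau x)$. Let $n\to\infty$ and use dominated convergence. To get (2), apply the identity both to $\tau$ and to $x\mapsto\theta\bar x$. ∎

This settles the problem for measurable policies. A second use of $\theta$ reduces the general case to that one.

**Theorem 4.1** ([6], Theorem 4.4). *The policy $x\mapsto\theta\bar x$ is admissible, and $Ex(\varphi x)\le Ex(\theta\bar x)$ for every admissible $\varphi$.*

**Proof.** The policy is $\Sigma'$-measurable, and hence admissible. Given an admissible $\varphi$, it suffices by (2) to find a $\Sigma'$-measurable $\tau$ with $x(\tau x)=x(\varphi x)$ a.s.

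Let $g(z)=z(\varphi z)$, let $(u_k)$ be a dense sequence in $\ker O$, and put
$$F_x(t)=-\sum_{k\ge1}2^{-k}\min\{1,\,|(\bar x+u_k)(t)-g(\bar x+u_k)|\}.$$
The series converges uniformly, so $F_x\in X$. Since $g$ is Borel, each $F_x(t)$ is $\Sigma'$-measurable in $x$. Hence so are $F_x$ and $\tau x=\theta F_x$.

Now $F_x\le0$, and $F_x(\varphi\bar x)=0$ because $\varphi$ is constant on $\bar x+\ker O$. Therefore $F_x(\tau x)=0$. This says that $z(\tau x)=z(\varphi\bar x)$ for each $z=\bar x+u_k$, and so by density for every $z\in\bar x+\ker O$. By Theorem 3.3, $x$ itself is almost surely such a $z$, and then $x(\tau x)=x(\varphi\bar x)=x(\varphi x)$. ∎

Finally, convergence of the optimal payoff follows by comparison with the best value already observed. Neither Theorem 3.1 nor Theorem 4.1 is needed.

**Theorem 4.2** (containing [6], Theorem 4.5). *If $E\|x\|<\infty$ and $v_n(x)=x(\theta x_n)$, then*
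$$E|S(x)-v_n(x)|\le EW_n\to0.$$

**Proof.** Let $\tau x$ be the first of $t_1,\dots,t_n$ at which the largest observed value occurs. This map is $\Sigma_n$-measurable, and
$$x(\tau x)\ge x(r_n\theta x)\ge S(x)-W_n(x).$$
By (2), $Ev_n\ge ES-EW_n$. Since $v_n\le S$, this is the stated inequality, and (1) gives the convergence. ∎
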